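\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\mathrm{end}}
\newcommand{\all}{\mathrm{all}}

\begin{document}

\title{On the Minimum Eigenvalue of the Realized Design Matrix\\ in Linear Bandits with Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a linear bandit policy has regret $O(\sqrt n)$. How likely is its design matrix to have an eigenvalue below $\eta\sqrt n$? We determine the worst case probability, up to constants, at every positively curved point of a convex action space. This includes every parameter of full support on an $l_p$ ball, $1<p<\infty$. If the regret bound holds at all times, the answer is $(\eta/\log\log\frac1\eta)^{1/3}$ in dimension two, $\eta^{1/7}$ in dimension three, and $(\log\log\frac1\eta)^{-1/2}$ in every higher dimension. If it holds only at the horizon, the answer is $\eta^{1/3}$ in dimension two, and in higher dimensions the policy may play just two distinct actions with probability close to one.
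\end{abstract}

\section{Introduction}
\citet{banerjee2023minimax} give a regret lower bound of order $d\sqrt n$ for linear bandits on $l_p$ balls (the norm comparison in their proof requires $p\ge2$). They remark that regret and the minimum eigenvalue of the design matrix $V_n=\sum_{t\le n}x_tx_t^\top$ need not move together, and suggest that for $p>2$ the eigenvalue may grow more slowly than $\sqrt n$. We ask how far the two can be separated. If all we know about a policy is its regret bound, what can we say about $\lmin(V_n)$ on the run that we observe?

Earlier bounds that apply to all low regret policies concern the \emph{expected} matrix. \citet{lattimore2017end} prove logarithmic growth of $\lmin(\EE V_n)$ for finite action sets. The closest work is \citet{banerjee2022exploration}, who obtain $\lmin(\EE V_n)=\Omega(\sqrt n)$ on locally ellipsoidal action spaces, and $\Omega(n^s)$ for some $s\in(0,\frac12]$ on other positively curved ones. Their applications to model selection and clustering need the bound for $V_n$ itself, which they obtain under an additional condition on the trajectory. Growth of $V_n$ has also been studied for particular randomized and optimistic algorithms \citep{abeille2025when,benyahmed2026linucb,guclu2026unified}. \citet{ma2026optimal} study the opposite constraint, that low regret limits how much information can be collected.

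The realized matrix behaves differently from its mean because its least explored direction can be random. We find the exact order of its worst case lower tail. One consequence is a threshold for policies that do not know the horizon. Regret $o(\sqrt{n\log\log n})$ forces $\lmin(V_n)=n^{1/2+o(1)}$ in probability, with no further condition. In dimension four or more, regret $O(\sqrt{n\log\log n})$ allows $V_n$ to remain singular forever.

Some ingredients have known origins. The link between insufficient exploration and Bayes risk appears in \citet{rusmevichientong2010linearly}. Summing over time scales to obtain an iterated logarithm comes from sequential testing \citep{farrell1964asymptotic,chen2015optimal}. Our policies favor one parameter in the manner of Hodges' estimator, and they check it with fixed random perturbations, a device used by \citet{cutkosky2022leveraging} to evaluate a hint.

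\section{Key Result}
Let $d\ge2$ and let $\cX\subset\Real^d$ be a convex body with the origin in its interior. The unknown parameter $\theta'$ lies in a bounded set $\Theta$. In round $t$ a possibly randomized policy plays $x_t\in\cX$ and observes $Y_t$, which is $\ip{x_t}{\theta'}$ plus independent standard Gaussian noise. Its regret is $\cR_t(\theta')=\EE_{\theta'}\sum_{s\le t}\max_{x\in\cX}\ip{x-x_s}{\theta'}$. We measure its guarantee at the horizon, and at all times up to the horizon, by
\[
C_n^{\fin}=\max\Big\{1,\ \sup_{\theta'\in\Theta}\frac{\cR_n(\theta')}{\sqrt n}\Big\},
\qquad C_n^{\all}=\max_{t\le n}C_t^{\fin}.
\]
Fix $\theta\ne0$ in the interior of $\Theta$. The symbols $\PP$ and $\EE$ refer to this parameter. Constants, including those in $\lesssim$ and $\asymp$, may depend on $(\cX,\Theta,\theta)$ and hence on $d$, but not on $n$, $\eta$ or the policy. We write $|\cdot|$ for the Euclidean norm and $\Ball$ for its unit ball.

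Let $x^*$ be optimal for $\theta$, and put $h=\ip{x^*}{\theta}>0$. Given a basis $f_1,\dots,f_{d-1}$ of $\theta^\perp$, we write the point $(1-g)x^*+\sum_iz_if_i$ as $(1-g,z)$. Its gap under $\theta$ is $hg$.

\begin{definition}\label{def:type}
The parameter $\theta$ has \emph{type} $(p_1,\dots,p_{d-1})\in[2,\infty)^{d-1}$ if, for some such basis and some $c_0,C_0>0$, the function $\Psi(z)=\sum_i|z_i|^{p_i}$ satisfies
\[
(1-g,z)\in\cX\ \Longrightarrow\ g\ge c_0\Psi(z),
\qquad
|z|\le c_0\ \Longrightarrow\ (1-C_0\Psi(z),z)\in\cX .
\]
It is \emph{curved} if every $p_i$ equals $2$.
\end{definition}

By Lemma \ref{lemma:examples}, $\theta$ is curved if $\partial\cX$ is $C^2$ with positive Gaussian curvature near $x^*$. On an $l_p$ ball with $1<p<\infty$, every $\theta$ of full support is curved, and for $p\ge2$ every $\theta\neq0$ has a type.

For $\eta\le1/16$, define $\Gamma^{\fin}(\eta)$ and $\Gamma^{\all}(\eta)$ as follows.
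\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
 & d=2 & d=3 & d\ge4\\ \hline
\Gamma^{\fin}(\eta) & \eta^{-1/3} & 1 & 1\\
\Gamma^{\all}(\eta) & \big(\eta^{-1}\log\log\frac1\eta\big)^{1/3} & \eta^{-1/7} & \big(\log\log\frac1\eta\big)^{1/2}
\end{array}
\]

\begin{theorem}\label{thm:main}
Let $\theta$ be curved, let $n^{-1/2}\le\eta\le1/16$, and let $\bullet\in\{\fin,\all\}$.
\begin{enumerate}
\item[(a)] Every policy satisfies
\[
\PP\big(\lmin(V_n)\le\eta\sqrt n\big)\lesssim \frac{C_n^\bullet}{\Gamma^\bullet(\eta)} .
\]
\item[(b)] For every $\delta\in(0,1)$ there is a policy with
\[
C_n^\bullet\lesssim_\delta\Gamma^\bullet(\eta)
\qquad\text{and}\qquad
\PP\big(\lmin(V_n)\le\eta\sqrt n\big)\ge1-\delta .
\]
When $\eta=n^{-1/2}$, with probability at least $1-\delta$ it plays at most $\min\{d-1,2\}$ distinct actions if $\bullet=\fin$, and at most $\min\{d-1,3\}$ if $\bullet=\all$.
\end{enumerate}
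Consequently, for every $C$ larger than a constant, the supremum of $\PP(\lmin(V_n)\le\eta\sqrt n)$ over policies with $C_n^\bullet\le C$ is of order $\min\{1,C/\Gamma^\bullet(\eta)\}$.
\end{theorem}

The iterated logarithm bound also holds at flat points, and we prove it in that generality first.

\begin{theorem}\label{thm:flat}
Let $\theta$ have type $(p_1,\dots,p_{d-1})$, and put $\alpha=1-1/\min_ip_i$. Every policy satisfies the following.
\begin{enumerate}
\item[(a)] If $C=C_n^{\fin}$ and $n/C^2$ exceeds a constant, then $(n/C^2)^\alpha\lesssim\lmin(\EE V_n)\lesssim C^2(n/C^2)^\alpha$.
\item[(b)] If $n^{-\alpha}\le\eta\le1/16$, then
$\PP\big(\lmin(V_n)\le\eta n^\alpha\big)\lesssim C_n^{\all}\big/\sqrt{\log\log(1/\eta)}$.
\end{enumerate}
\end{theorem}

\paragraph{Conventions for the proofs.}
We use the coordinates of Definition \ref{def:type} for actions and the dual coordinates for parameters, so that $x^*=(1,0)$ and $\theta=(h,0)$. This changes $\lmin$ by at most a constant factor. In the upper bounds on probabilities, that factor is absorbed by enlarging $\eta$. Those bounds are trivial when $\eta$ is bounded below, so in proving them we may take $\eta$ smaller than any given constant. The construction for Theorem \ref{thm:main}(b) has a free constant that absorbs the same factor.

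We split vectors as $u=(u_0,u')\in\Real\times\Real^{d-1}$. Let $q_i=p_i/(p_i-1)$ and, for $0<\varepsilon\le1$, let
\[
D_\varepsilon=\mathrm{diag}\big(\varepsilon,\varepsilon^{1/q_1},\dots,\varepsilon^{1/q_{d-1}}\big),
\qquad\text{so that}\qquad \|D_\varepsilon\|=\varepsilon^\alpha .
\]
Write $\PP_u$ for the law under $\theta+u$, and $\Delta_u(x)$ for the gap of $x$ under $\theta+u$. The average action $\bar x_t=(1-\bar g_t,\bar z_t)$ lies in $\cX$, and the gaps in the first $t$ rounds sum to $t\Delta_u(\bar x_t)$. Markov's inequality therefore gives
\begin{equation}\label{eq:markov}
\PP_u\big(\Delta_u(\bar x_t)\ge s\big)\le\frac{C_t^{\fin}}{s\sqrt t}\qquad(\theta+u\in\Theta,\ s>0).
\end{equation}
We will also use $\xi^\top V_t\xi\ge t\ip{\bar x_t}{\xi}^2$. Finally, $\ell_t(u)$ denotes the likelihood ratio of $\PP_u$ to $\PP$ on the first $t$ rounds. Its properties are collected in Lemma \ref{lemma:likelihood}.

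\begin{proof}[Proof of Theorem \ref{thm:flat}]
For a positive semidefinite $V$ we have $\lmin(D_\varepsilon VD_\varepsilon)\le\varepsilon^{2\alpha}\lmin(V)$. The lower bound in (a) thus follows from Lemma \ref{lemma:neighbors}(b), with $t=n$ and $F$ a large constant multiple of $C$. For the upper bound, take $\varepsilon=C/\sqrt n$ and an index $i$ with $1/q_i=\alpha$. Lemma \ref{lemma:gap}(a) gives
\[
\varepsilon^{2\alpha}\,\EE(V_n)_{ii}\lesssim n\varepsilon(\varepsilon+\EE\bar g_n)\lesssim C^2 .
\]

For (b), put $C=C_n^{\all}$, $\lambda=\eta n^\alpha\ge1$ and $E_t=\{\lmin(V_t)\le\lambda\}$. These events decrease with $t$. Let $\beta=\PP(E_n)$, which we may assume positive. We show that in each of many disjoint time intervals, the eigenvalue crosses $\lambda$ with a probability that is bounded below.

With $\varepsilon_0$ from Lemma \ref{lemma:neighbors} and large constants $A_1\ge8$ and $A_2$, set
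\[
F=A_1C/\beta,\qquad \rho=\lceil A_2F^8\rceil,\qquad
t_j=\big\lceil F^2\lambda^{1/\alpha}/\varepsilon_0^2\big\rceil\rho^{\,j}.
\]
Let $J$ be the number of $j\ge1$ with $t_j\le n$. Fix such a $j$, and write $t=t_j$, $s=t_{j-1}$, $\varepsilon=F/\sqrt t$ and $D=D_\varepsilon$. Then $\varepsilon\le\varepsilon_0$ and $\varepsilon^{2\alpha}\lambda\le1$, so $E_t$ implies $\lmin(DV_tD)\le1$. For $A_1$ large, Lemma \ref{lemma:neighbors}(a) supplies $u=Dw$ with $|w|\le1$ and
\[
\PP_u(G^c\cup E_t)\le\beta/4,\qquad\text{where } G=\{\bar g_t\le B\varepsilon\}.
\]
At the earlier time $s$, this parameter can hardly be distinguished from $\theta$. By Lemma \ref{lemma:gap}(a), the divergence $\mathrm{KL}(\PP\|\PP_u)$ on the first $s$ rounds is
\[
\tfrac12\EE[u^\top V_su]\lesssim s\varepsilon^2+\varepsilon C\sqrt s\lesssim F^2/\sqrt\rho .
\]
Since $1/F\le\beta$, Pinsker's inequality gives $\PP_u(E_s)\ge\PP(E_s)-\beta/4\ge3\beta/4$ when $A_2$ is large. Hence the event $K_j=E_s\cap E_t^c\cap G$ has $\PP_u(K_j)\ge\beta/2$.

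On $G$, Lemma \ref{lemma:gap}(a) gives $u^\top V_tu\le AF^2$ for a constant $A$. By Cauchy--Schwarz and \eqref{eq:power},
\[
\beta^2/4\le\PP(K_j)\,\EE[\one_G\,\ell_t(u)^2]\le\PP(K_j)\,e^{AF^2}.
\]
The events $K_j$ are disjoint, so $J\le4F^2e^{AF^2}$. On the other hand, $n<t_{J+1}$ gives $\eta^{-1/\alpha}\lesssim F^2\rho^{J+1}$. Taking logarithms twice yields $\log\log(1/\eta)\lesssim F^2$, which is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The entries equal to $1$ need no proof, and the remaining entry for $d\ge4$ is Theorem \ref{thm:flat}(b). For the other three entries, put
\[
C=C_n^\bullet,\qquad\lambda=\eta\sqrt n,\qquad\beta=\PP(\lmin(V_n)\le\lambda),\qquad F=C/\beta .
\]
We may assume $\beta>0$, and must show $F\gtrsim\Gamma^\bullet(\eta)$. We may therefore also assume $F\le\eta^{-1/2}$. For a small constant $a_0\le1$, define
\[
\sigma=\sqrt F\,n^{-1/4},\qquad L=a_0/\sqrt\lambda,\qquad t_*=\lceil(L\sigma)^{-2}\rceil .
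\]
When $\eta$ is small, so is $\sigma/L=\sqrt{F\eta}/a_0$, and $t_*\asymp\eta n/F$ is at most $n$. Below, $t$ ranges over the integers in $[t_*,n]$ if $\bullet=\all$, and $t=n$ if $\bullet=\fin$. By \eqref{eq:markov}, the event $G_t=\{\bar g_t\le4F/(h\sqrt t)\}$ has $\PP(G_t^c)\le\beta/4$.

\medskip\noindent\emph{Step 1: a volume inequality.}
Suppose that $G_n$ holds and that a unit vector $\xi$ satisfies $\xi^\top V_n\xi\le\lambda$. Then $|\ip{\bar x_n}{\xi}|\le\sqrt{\lambda/n}\le\sigma$, while $|\bar z_n|\lesssim\sigma$ and $\bar g_n\le1/2$. It follows that $|\xi_0|\le A_0\sigma$ for a constant $A_0$. Define
\[
E_t=\big\{\text{some unit vector $\xi$ has } |\xi_0|\le A_0\sigma\text{ and }\xi^\top V_t\xi\le\lambda\big\}.
\]
The event $E_t$ depends only on the first $t$ rounds, decreases with $t$, and has $\PP(E_t)\ge3\beta/4$.

Consider the deterministic set of perturbations
\[
W=\{u:\ |u_0|\le(2A_0+1)L\sigma,\ \ L/2\le|u'|\le3L\},\qquad \mathrm{vol}(W)\lesssim L^d\sigma .
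\]
For $a_0$ small, $\theta+W\subset\Theta$ and Lemma \ref{lemma:gap}(b) applies on $W$. It provides a constant $a_1>0$ such that $\Delta_u(\bar x_t)\gtrsim L^2$ for all $u\in W$ on the event $Z_t=\{|\bar z_t|\le a_1L\}$. By \eqref{eq:markov},
\begin{equation}\label{eq:volume-upper}
\EE\Big[\one_{Z_t}\int_W\ell_t(u)\,du\Big]=\int_W\PP_u(Z_t)\,du\lesssim\frac{CL^{d-2}\sigma}{\sqrt t}.
\end{equation}

On $E_t$, take a corresponding vector $\xi$ and consider the $(d-1)$-dimensional set
\[
U=\{y:\ |y_0|\le L\sigma,\ \ y'\perp\xi',\ \ |y'|\le L\}.
\]
The map $(r,y)\mapsto r\xi+y$ is injective, has Jacobian $|\xi'|\ge1/2$, and sends $\{L\le|r|\le2L\}\times U$ into $W$. For these $r$ we have $r^2\xi^\top V_t\xi\le4$. Pairing $r$ with $-r$ in \eqref{eq:reflect} gives the pathwise bound
\begin{equation}\label{eq:volume-lower}
\int_W\ell_t(u)\,du\gtrsim L\int_U\ell_t(y)\,dy\qquad\text{on }E_t .
\end{equation}

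\medskip\noindent\emph{Step 2: $d=3$ and $\bullet=\all$.}
We may assume that $F^3\eta$ is smaller than any given constant, since otherwise $F\gtrsim\eta^{-1/3}\ge\eta^{-1/7}$. Take $t=t_*$. On $G_t$,
\[
|\bar z_t|^2\lesssim F/\sqrt t\le FL\sigma\asymp L^2\sqrt{F^3\eta},
\]
so $G_t\subset Z_t$. On $G_t$ we also have $y^\top V_ty\lesssim ty_0^2+F\sqrt t\,|y'|^2$. Since $t^{-1/2}\le L\sigma\le L^2$, the set $U$ contains a centered rectangle with half sides $t^{-1/2}$ and $(F\sqrt t)^{-1/2}$, on which this quadratic form is bounded. Pairing $y$ with $-y$ in \eqref{eq:reflect} gives
\[
\int_U\ell_t(y)\,dy\gtrsim t^{-1/2}(F\sqrt t)^{-1/2}\qquad\text{on }E_t\cap G_t .
\]
This event has probability at least $\beta/2$. Combining \eqref{eq:volume-upper} and \eqref{eq:volume-lower}, we obtain
\[
1\lesssim F\sigma(F\sqrt t)^{1/2}\asymp F^{3/2}(\sigma/L)^{1/2}\asymp(F^7\eta)^{1/4}.
\]
Thus $F\gtrsim\eta^{-1/7}$.

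\medskip\noindent\emph{Step 3: $d=2$.}
Now $U=[-L\sigma,L\sigma]\times\{0\}$ is deterministic. For a scalar $y$, abbreviate the perturbation $(y,0)$ to $y$. On $E_t$ we have $|\bar z_t|\lesssim\sigma+\sqrt{\lambda/t}\lesssim\sigma$, so $E_t\subset Z_t$. Hence \eqref{eq:volume-upper} and \eqref{eq:volume-lower} give
\[
\int_{-L\sigma}^{L\sigma}\PP_y(E_t)\,dy\lesssim\frac{C\sigma}{L\sqrt t}\asymp\frac{\beta\sqrt{F^3\eta}}{\sqrt t}.
\]
Since $(V_t)_{00}\lesssim t$ on every path, \eqref{eq:reflect} gives $\PP_y(E_t)+\PP_{-y}(E_t)\gtrsim\PP(E_t)$ whenever $|y|\le t^{-1/2}$. Therefore, with $\kappa=A_3\sqrt{F^3\eta}$ for a large constant $A_3$,
\begin{equation}\label{eq:plane}
\int_{-L\sigma}^{L\sigma}\PP_y(E_t)\,dy\le\frac{\kappa\beta}{8\sqrt t},
\qquad
\frac{3\beta}{4}\le\PP(E_t)\le\frac{\kappa\beta}{4}.
\end{equation}
Taking $t=n$ shows $\kappa\ge3$, that is, $F\gtrsim\eta^{-1/3}$. This settles the case $\bullet=\fin$.

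\medskip\noindent\emph{Step 4: $d=2$ and $\bullet=\all$.}
Let $\Lambda=\log(1/\eta)$. We must show $\kappa^2\gtrsim\log\Lambda$, so we may assume $\kappa^2\le\Lambda$. Put $t_j=\lceil\kappa^2\rceil t_*\lceil\Lambda^3\rceil^j$. Since $t_0\lesssim\Lambda\eta n$, the largest $J$ with $t_J\le n$ satisfies $J\gtrsim\Lambda/\log\Lambda$.

Fix $1\le j\le J$, and write $t=t_j$, $s=t_{j-1}$ and $\beta'=\PP(E_s)$. Note that $\beta'\ge3/(4F)\ge\eta$. As $\kappa/\sqrt t\le L\sigma$, the first bound in \eqref{eq:plane} supplies $y$ with
\[
|y|\le\kappa/\sqrt t,\qquad \PP_y(E_t)+\PP_{-y}(E_t)\le\beta/8 .
\]
On every path, $y^2(V_s)_{00}\lesssim\Lambda^{-2}$. By \eqref{eq:reflect}, we can choose the sign of $y$ so that $\PP_y(E_s)\ge\beta'/2$. Then $\PP_y(E_s\setminus E_t)\ge\beta'/2-\beta/8\ge\beta'/3$. H\"older's inequality with exponent $\Lambda$, together with \eqref{eq:power}, gives
\[
\PP_{2y}(E_s)\le(\beta')^{1-1/\Lambda}\big(\EE\,\ell_s(2y)^\Lambda\big)^{1/\Lambda}\le\beta' e^{1+O(1/\Lambda)}\le3\beta' .
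\]
Also $y^2(V_t)_{00}\le A\kappa^2$ for a constant $A$. By Cauchy--Schwarz and \eqref{eq:power},
\[
(\beta'/3)^2\le\PP(E_s\setminus E_t)\,\EE[\one_{E_s}\ell_t(y)^2]
\le\PP(E_s\setminus E_t)\,e^{A\kappa^2}\,\PP_{2y}(E_s).
\]
It follows that $\PP(E_{t_j})\le(1-e^{-A\kappa^2}/27)\,\PP(E_{t_{j-1}})$. By \eqref{eq:plane}, these probabilities can fall by a total factor of at most $\kappa$. Thus $J\le27e^{A\kappa^2}\log\kappa$, and $\kappa^2\gtrsim\log\Lambda$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and the final assertion]
Constants may now depend on $\delta$. Shrink $c_0$ so that $c_0\le1$, $C_0c_0^2\le1/2$ and $c_0\Ball\subset\cX$. Let $\pi_0$ be the policy of Lemma \ref{lemma:base}.

Our policy treats $\theta$ as a guess. To \emph{test} an action $x$ for $N$ rounds at level $\kappa$, it plays $x$ for $N$ rounds. The test passes if the average reward is within $\kappa/\sqrt N$ of $\ip x\theta$. After the first failed test, the policy runs a fresh copy of $\pi_0$ for all remaining rounds.

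\medskip\noindent\emph{The policy.}
Let $F=\Gamma^\bullet(\eta)$, so that $1\le F\le1/\eta$. For a small constant $a_2<1$, put
\[
\lambda=\eta\sqrt n,\qquad m=\lfloor a_2\lambda\rfloor,\qquad\sigma=c_0\sqrt F\,n^{-1/4}\le c_0,\qquad J=\lceil\log_2(1/\eta)\rceil .
\]
The table at the end of the proof specifies an integer $k\le\min\{d-2,2\}$ and numbers $\omega_j\ge0$ with $\sum_{j=0}^Je^{-\omega_j}\le4$. For a large constant $\kappa\ge1$, let $\kappa_j^2=\kappa^2+2\omega_j$.

Independently draw $b_1,\dots,b_k$ uniformly from $c_0\Ball$, and $\zeta$ uniformly from the unit ball of $\Real^{d-1}$. The action $x^\circ=(1-C_0\sigma^2,\sigma\zeta)$ lies in $\cX$ by Definition \ref{def:type} and convexity. Until a test fails or the horizon is reached, proceed as follows.
\begin{enumerate}
\item Run $\pi_0$ for $m^2$ rounds.
\item Test $c_0$ times each of the $d$ coordinate vectors for $m$ rounds at level $\kappa$.
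\item In epoch $j=0,\dots,J$, test $x^\circ$ for $T_j=\lceil4^j\lambda^2\rceil$ rounds, and then test each $b_i$ for $N_j=\lceil F2^j\lambda\rceil$ rounds. All these tests have level $\kappa_j$.
\end{enumerate}
The first two stages are omitted if $m=0$. Since $T_J\ge n$, the schedule covers the horizon.

\medskip\noindent\emph{The eigenvalue.}
Under $\theta$, some test fails with probability at most $2(d+12)e^{-\kappa^2/2}$, which is at most $\delta/2$ for large $\kappa$. Since $k+1<d$, there is a unit vector $\xi$ orthogonal to $x^\circ,b_1,\dots,b_k$. Orthogonality to $x^\circ$ gives $|\xi_0|\le2\sigma$. If no test fails, only the first two stages contribute to $\xi^\top V_n\xi$, so
\[
\xi^\top V_n\xi\lesssim m^2\sigma^2+\sum_{s\le m^2}g_s+m .
\]
Here $m\sigma^2\le F\eta\le1$ and $\EE\sum_{s\le m^2}g_s\lesssim m$. By Markov's inequality, with probability at least $1-\delta$ we have $\lmin(V_n)\le Am$, where $A$ does not depend on $a_2$. For $a_2$ small this gives $\lmin(V_n)\le\lambda$ in the original coordinates. If $\eta=n^{-1/2}$, then $m=0$, and at most $k+1$ distinct actions are played unless a test fails.

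\medskip\noindent\emph{The regret.}
Fix $\theta+u\in\Theta$ and $t\le n$. Stage 1 and the fresh copy of $\pi_0$ cost $O(\sqrt t)$. Stage 2 costs $O(m)$ and is reached only if $t>m^2$. The actions $b_i$ cost $O(\sum_{j:T_j<t}N_j)=O(F\sqrt t)$. By Lemma \ref{lemma:gap}(c), each play of $x^\circ$ costs $O(\sigma^2+|u|^2)$, and $t\sigma^2\le F\sqrt t$. It remains to bound $|u|^2$ times the expected number of plays of $x^\circ$. Assume $u\ne0$ and put $r=\sqrt\lambda\,|u|$.

Some coordinate of $u$ has size at least $|u|/\sqrt d$. Since $m\ge a_2\lambda-1$ and $|u|\lesssim1$, the Gaussian tail bound shows that stage 2 passes with probability $O(e^{-ar^2})$, for a constant $a>0$. This also holds when $m=0$, because $r$ is then bounded. Epoch $0$ therefore contributes at most a constant times
\[
\min\{t,T_0\}\,|u|^2e^{-ar^2}\lesssim\min\{t,2\lambda^2\}/\lambda\lesssim\sqrt t .
\]

The variable $\ip{b_i}{u}$ has density $O(1/|u|)$. Conditioning on the noise shows that $b_i$ passes its test in epoch $j$ with probability $O(\kappa_j/(\sqrt{N_j}\,|u|))$. Likewise, $x^\circ$ passes with probability $O(\kappa_j/(\sigma\sqrt{T_j}\,|u|))$. Indeed, if $|u'|\ge|u_0|/4$, then $\ip{x^\circ}{u}$ has density $O(1/(\sigma|u|))$. Otherwise $|\ip{x^\circ}{u}|\ge|u_0|/4\gtrsim|u|$. Passing then requires $\kappa_j+|Z|\gtrsim\sqrt{T_j}\,|u|$ for a standard Gaussian $Z$, and Markov's inequality applies.

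If the noise for all tests is drawn in advance, stage 2 and the $k+1$ tests of epoch $j$ are independent. Let $S_j$ be the probability that all of them pass. Then
\begin{equation}\label{eq:survival}
H_j:=\sqrt{T_j}\,|u|^2S_j\lesssim
2^jr^2e^{-ar^2}\Big(\frac{\kappa_j}{r\sqrt{F2^j}}\Big)^k
\min\Big\{1,\frac{\kappa_j}{r2^j\sqrt{F\eta}}\Big\}.
\end{equation}
Epoch $j+1$ starts by time $t$ only if these tests pass and $T_j<t$. Since $T_{j+1}\le4T_j$, we conclude that
\begin{equation}\label{eq:regret}
\cR_t(\theta+u)\lesssim F\sqrt t+\sum_{j:\,T_j<t}\sqrt{T_j}\,H_j .
\end{equation}
The following table gives the parameters and the resulting bounds from \eqref{eq:survival}, up to constants and uniformly in $r$. In the second row, $j_*$ is the real number with $2^{j_*}=(F\eta)^{-1/2}=F^3$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{cc|ccl}
\bullet & d & k & \omega_j & \text{bound on }H_j\\ \hline
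\all & 2 & 0 & \log(J+1) & \kappa_j/\sqrt{F\eta}\asymp F\\
\all & 3 & 1 & |j-j_*| & F\kappa_j^2\,2^{-|j-j_*|/2}\lesssim F\\
\all & \ge4 & 2 & \log(J+1) & \kappa_j^2/F\asymp F\\
\fin & 2 & 0 & J-j & \kappa_j/\sqrt{F\eta}=F\kappa_j\\
\fin & \ge3 & 1 & J-j & \kappa_j^2\,2^{(J-j)/2}
\end{array}
\]
In the first three rows, \eqref{eq:regret} is $O(F\sqrt t)$ for every $t\le n$. In the last two, $\sqrt{T_j}\lesssim2^{j-J}\sqrt n$ and $\kappa_j^2\lesssim1+J-j$, so \eqref{eq:regret} is $O(F\sqrt n)$. This proves (b).

For the final assertion, take $\delta=1/2$. Run this policy with probability $\min\{1,a_3C/F\}$, and run $\pi_0$ otherwise. If $a_3$ is a small constant and $C$ exceeds a large one, the mixture has $C_n^\bullet\le C$. It matches the bound in (a).
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\theta$ be curved, and consider policies that run forever.
\begin{enumerate}
\item[(a)] If $\sup_{\Theta}\cR_t=o(\sqrt{t\log\log t})$, then $\log\lmin(V_n)/\log n\to1/2$ in probability, and almost surely $V_n$ is eventually invertible.
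\item[(b)] For every $\delta\in(0,1)$ there is a policy with $\sup_\Theta\cR_t=O(\sqrt{t\log\log t})$ which, with probability at least $1-\delta$ under $\theta$, only ever plays three actions. For $d\ge4$ its design matrix is then always singular.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $C_n^{\all}=o(\sqrt{\log\log n})$. Theorem \ref{thm:flat}(b) gives $\PP(\lmin(V_n)\le n^{1/2-s})\to0$ for each $s\in(0,1/2]$. The matching upper bound follows from $\EE\lmin(V_n)\le\lmin(\EE V_n)$, Theorem \ref{thm:flat}(a) and Markov's inequality. Eventual invertibility follows because $V_n$ is nondecreasing.

For (b), run only stage 3 above, for all $j\ge0$, with
\[
x^\circ=x^*,\qquad k=2,\qquad T_j=4^j,\qquad\omega_j=2\log(j+2),\qquad N_j=\lceil\kappa_j2^j\rceil .
\]
Under $\theta$ the probability of ever failing a test is at most $\delta$, as before. The tests of $b_1$ and $b_2$ give $H_j\lesssim2^j\kappa_j^2/N_j\le\kappa_j$. The same accounting then gives $\cR_t\lesssim\sqrt t+\sum_{j:4^j<t}\kappa_j2^j=O(\sqrt{t\log\log t})$.
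\end{proof}

\begin{remark}
On an $l_p$ ball with $p>2$, Theorem \ref{thm:flat} applies at every $\theta\ne0$. It has $\alpha=1-1/p$ on the coordinate axes and $\alpha=1/2$ elsewhere. If the regret is $O(\sqrt t)$ at all times, then $\lmin(V_n)/n^\alpha$ and its reciprocal are bounded in probability. So the slower growth suggested by \citet{banerjee2023minimax} does not occur for such policies, and it does not occur for the expected matrix even when the horizon is known. It does occur for the realized matrix when the horizon is known and $d\ge3$, and then it occurs for every $p\in(1,\infty)$.
\end{remark}

\begin{remark}
For convex bodies with the origin in their interior, Theorem \ref{thm:flat}(a) shows that the exponent $s$ of \citet{banerjee2022exploration} can be taken to be $1/2$ at every positively curved point. Corollary \ref{cor:threshold} shows that a high probability version cannot be deduced from a regret bound stated only up to logarithmic factors.
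\end{remark}

\begin{remark}
The policies of Theorem \ref{thm:main}(b) satisfy their regret bound on all of $\Theta$, but are built to explore little at the given $\theta$. The averaged behavior is different. Lemma \ref{lemma:neighbors}(a), with $t=n$ and $F=\varepsilon_0/\eta$, shows that the probability of $\lmin(V_n)\le\eta\sqrt n$ is $O(C_n^{\fin}\eta)$ on average over a small ellipsoid around a curved $\theta$.
\end{remark}

\section{Conclusion}
At a curved point, the table for $\Gamma$ gives the exact order of the lower tail of $\lmin(V_n)$ that a regret guarantee implies. We have not tracked the dependence of the constants on $d$. We have also not determined the exact tails at flat points, or treated parameters with zero coordinates on $l_p$ balls with $p<2$.

\appendix

\section{Appendix}

\subsection{Technical Lemmas}

\begin{lemma}[Examples of types]\label{lemma:examples}
If $\partial\cX$ is $C^2$ with positive Gaussian curvature near $x^*$, then $\theta$ is curved. On an $l_p$ ball with $1<p<\infty$, suppose that $\theta$ has $s$ nonzero coordinates, and that $s=d$ or $p\ge2$. Then $\theta$ has a type with $s-1$ entries equal to $2$ and $d-s$ entries equal to $p$.
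\end{lemma}

\begin{proof}
It suffices to check Definition \ref{def:type} near $x^*$. Indeed, its first implication near $x^*$ and convexity make $x^*$ the unique optimum. By compactness, $g$ is then bounded below outside a neighborhood of $x^*$, while $\Psi$ is bounded on $\cX$.

In the first case, $\cX$ is locally $\{g\ge\varphi(z)\}$, where $\varphi(z)\asymp|z|^2$ by Taylor's theorem.

For the $l_p$ ball, scale the radius to one. Let $S$ be the common support of $\theta$ and $x^*$. Take a basis of $\theta^\perp\cap\Real^S$, followed by the coordinate vectors outside $S$. On $\Real^S$, the function $\sum_{i\in S}|x_i|^p$ has gradient $p\theta/h$ at $x^*$, and a continuous positive definite Hessian nearby. Hence, near $x^*$,
\[
\|x\|_p^p-1+pg\asymp g^2+\sum_{i<s}z_i^2+\sum_{i\ge s}|z_i|^p=g^2+\Psi(z).
\]
Thus $\|x\|_p\le1$ implies $g\gtrsim\Psi(z)$. Conversely, $g=C_0\Psi(z)$ implies $\|x\|_p\le1$ when $C_0$ is large and $z$ is small.
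\end{proof}

\begin{lemma}[Likelihood ratios]\label{lemma:likelihood}
For all $u,\xi\in\Real^d$ and $\nu\in\Real$, we have $\EE\,\ell_t(u)=1$ and
\begin{align}
\ell_t(u+\xi)+\ell_t(u-\xi)&\ge2\,\ell_t(u)\exp\big(-\tfrac12\xi^\top V_t\xi\big),\label{eq:reflect}\\
\ell_t(u)^\nu&=\ell_t(\nu u)\exp\big(\tfrac12\nu(\nu-1)\,u^\top V_tu\big).\label{eq:power}
\end{align}
\end{lemma}

\begin{proof}
The policy's factors cancel in the likelihood ratio, leaving
\[
\ell_t(u)=\exp\Big(\sum_{s\le t}\ip{x_s}{u}\big(Y_s-\ip{x_s}{\theta}\big)-\tfrac12u^\top V_tu\Big).
\]
This is the density of a probability measure, and \eqref{eq:power} is immediate. Also $\ell_t(u+\xi)\ell_t(u-\xi)=\ell_t(u)^2\exp(-\xi^\top V_t\xi)$, so \eqref{eq:reflect} is the inequality of arithmetic and geometric means.
\end{proof}

\begin{lemma}[Gaps near $\theta$]\label{lemma:gap}
Let $\theta$ have type $(p_1,\dots,p_{d-1})$, let $x=(1-g,z)\in\cX$, and put $\Phi(v)=\sum_i|v_i|^{q_i}$.
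\begin{enumerate}
\item[(a)] For $0<\varepsilon\le1$, we have $|D_\varepsilon x|^2\lesssim\varepsilon(\varepsilon+g)$.
\item[(b)] There is a constant $a>0$ such that $\Delta_u(x)\ge a\Phi(u')+\frac h2g-\ip{z}{u'}$ whenever $|u|\le a$.
\item[(c)] If $\theta$ is curved, then $\Delta_u(x)\lesssim g+|u|^2$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the coordinate $1-g$ is bounded, and $p_i\ge2$ gives
\[
\varepsilon^{2/q_i}z_i^2\lesssim\varepsilon^2(g/\varepsilon)^{2/p_i}\le\varepsilon^2(1+g/\varepsilon).
\]

For (b), let $\tau=\min\{1,1/(4hC_0)\}$ and $\tilde z_i=\tau\,\mathrm{sign}(u_i)|u_i|^{q_i-1}$ for $1\le i<d$. Then $\ip{\tilde z}{u'}=\tau\Phi(u')$ and $\Psi(\tilde z)\le\tau^2\Phi(u')$. For small $u$, the point $\tilde x=(1-C_0\Psi(\tilde z),\tilde z)$ lies in $\cX$ and $|u_0|\le h/2$. Therefore
\[
\Delta_u(x)\ge\ip{\tilde x-x}{\theta+u}\ge\tfrac h2g+(\tau-2hC_0\tau^2)\Phi(u')-\ip z{u'},
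\]
and the coefficient of $\Phi(u')$ is at least $\tau/2$.

For (c), note that $|x-x^*|^2=g^2+|z|^2\lesssim g$. Hence, for every $\tilde x=(1-\tilde g,\tilde z)\in\cX$ and a constant $A$,
\[
\ip{\tilde x-x}{\theta+u}\le hg-h\tilde g+A|u|\big(\sqrt g+\sqrt{\tilde g}\big)\lesssim g+|u|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Exploration at nearby parameters]\label{lemma:neighbors}
Let $\theta$ have a type. There are constants $B$ and $\varepsilon_0\in(0,1]$ with the following property. Let $C\ge C_t^{\fin}$, $F\ge8$ and $\varepsilon=F/\sqrt t\le\varepsilon_0$. Put $D=D_\varepsilon$ and $G=\{\bar g_t\le B\varepsilon\}$.
\begin{enumerate}
\item[(a)] We have $\displaystyle\int_{\Ball}\PP_{Dw}\big(G^c\cup\{\lmin(DV_tD)\le1\}\big)\,dw\lesssim C/F$.
\item[(b)] If $F/C$ exceeds a constant, then $\lmin(D\,\EE[V_t]\,D)>1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $w$ below lie in a bounded set that does not depend on $\varepsilon_0$. We choose $\varepsilon_0$ last, so small that $B\varepsilon_0\le1/2$, that $\theta+Dw\in\Theta$, and that Lemma \ref{lemma:gap}(b) applies to $Dw$.

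Put $\gamma=\bar g_t/\varepsilon$. Parts (a) and (b) of Lemma \ref{lemma:gap} give, for a constant $A$,
\[
\Delta_{Dw}(\bar x_t)/\varepsilon\ge a\Phi(w')+\tfrac h2\gamma-A\sqrt{1+\gamma}\,|w'| .
\]
Choose $B$ so that the right side is at least $1$ when $\gamma\ge B$ and $|w'|\le1$. Since every $q_i>1$, we can then choose $R$ so that it is at least $1$ when $\gamma\le B$ and $|w'|\ge R$. By \eqref{eq:markov},
\begin{equation}\label{eq:near-far}
\PP_{Dw}(G^c)\le C/F\quad\text{if }|w|\le1,
\qquad
\PP_{Dw}(G)\le C/F\quad\text{if }|w'|\ge R .
\end{equation}

Suppose that $G$ holds and that a unit vector $\xi$ satisfies $\xi^\top DV_tD\xi\le1$. Then $|\ip{D\bar x_t/\varepsilon}{\xi}|\le1/F\le1/8$. The vector $D\bar x_t/\varepsilon$ is bounded by Lemma \ref{lemma:gap}(a), and its first coordinate is $1-\bar g_t\ge1/2$. Thus $|\xi_0|\le1/4+O(|\xi'|)$, which forces $|\xi'|\ge a_4$ for a constant $a_4>0$.

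Put $r=(R+1)/a_4$ and $W=\{w:|w|\le r+1,\ |w'|\ge R\}$. Both $\Ball+r\xi$ and $\Ball-r\xi$ lie in $W$. By \eqref{eq:reflect},
\[
\int_{\Ball}\ell_t(Dw)\,dw\le e^{r^2/2}\int_W\ell_t(Dw)\,dw
\qquad\text{on }G\cap\{\lmin(DV_tD)\le1\}.
\]
Neither side involves the random direction $\xi$. Multiply by the indicator of this event and take expectations. By \eqref{eq:near-far}, the right side is then at most $e^{r^2/2}\,\mathrm{vol}(W)\,C/F$. Adding the first bound in \eqref{eq:near-far} proves (a).

For (b), assume $F\ge4C$, and suppose that a deterministic unit vector $\xi$ has $\EE[\xi^\top DV_tD\xi]\le1/4$. With probability at least $1/2$, both $G$ and $\xi^\top DV_tD\xi\le1$ hold. In particular $|\xi'|\ge a_4$, so $\pm r\xi\in W$. Now \eqref{eq:reflect} and \eqref{eq:near-far} give
\[
e^{-r^2/2}\le\PP_{rD\xi}(G)+\PP_{-rD\xi}(G)\le2C/F,
\]
which is false when $F/C$ is large.
\end{proof}

\begin{lemma}[A base policy]\label{lemma:base}
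There is a policy $\pi_0$ with $\cR_t(\theta')\lesssim\sqrt t$ for all $t\ge1$ and all $\theta'\in\Theta$.
\end{lemma}

\begin{proof}
Theorem 1 of \citet{wang2026arm} states the following. For every horizon $T$ and every nonempty compact action set in $\Ball$, there is a policy whose expected regret is at most $288d\sqrt T$ for all parameters in $\Ball$, under conditionally $1$-sub-Gaussian noise. Choose $r\ge1$ with $\cX,\Theta\subset r\Ball$. Dividing actions and parameters by $r$, and rewards by $r^2$, puts our problem in this form. Restart that policy with horizons $1,2,4,\dots$, and sum the bounds over the blocks begun by time $t$.
\end{proof}

\end{document}
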